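\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Ext}{\mathit{Ext}}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for Relational Concept Analysis
based on AOC-posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relational Concept Analysis (RCA) classifies linked objects by applying
Formal Concept Analysis repeatedly. When it is run on AOC-posets instead of
concept lattices, the iteration may oscillate forever. Dolques, Braud,
Gutierrez, Huchard and Le Ber showed that convergence is recovered when
objects are identified by their initial attributes. Their proof examines, in
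nine cases, what happens to a concept when an attribute is inserted. In this
paper, we prove their theorem, with the same hypotheses and conclusions,
without that analysis. When objects are identified, the extents at a given
step are exactly the initial extents together with the images, under fixed
maps, of the extents of the previous step. This recurrence is read off the
definition of an AOC-poset, and the theorem follows by comparing two of its
instances. The recurrence also describes the limit of the process.
\end{abstract}

\begin{keyword}
Formal Concept Analysis \sep Relational Concept Analysis \sep
AOC-posets \sep convergence \sep least fixpoint
\end{keyword}
\end{frontmatter}

\section{Introduction}

Formal Concept Analysis (FCA) groups the objects of a binary table according
to their common attributes, and orders the groups in a concept lattice
\citep{GW99}. Relational Concept Analysis (RCA) does this for several tables
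whose objects are linked \citep{RH13a}. It turns the concepts of one table
into attributes of another, and starts again. The lattices can only grow, so
the iteration ends.

They may also become very large. For this reason, \citet{DLH13} introduced
RCA-AOC, a variant that keeps only the object-concepts and the
attribute-concepts, which form the AOC-poset. \citet{DBGHL26} showed that this
variant can diverge. Their main positive result (their Theorem~5) concerns
contexts of \emph{identified objects}, in which no object has all the
attributes of another one: if the posets on which such a context depends grow
from some step on, then its own poset grows from the next step on, and
stabilizes. They derive from it convergence on circuits (their Corollary~6) and
a way to repair any dataset by adding identifiers. Their proof inserts one
attribute at a time and follows each existing concept through nine cases, in
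order to show that none is lost.

In this paper, we write down the new poset directly. The extents of an
AOC-poset are the columns of the table and the closures of single objects.
When objects are identified, the closures never change, and only the columns
have to be followed. This gives an exact recurrence on sets of extents
(Lemma~\ref{lem:rec}), whose right-hand side is visibly monotone. The proof
uses only the definitions, and no result of \citet{DBGHL26} is assumed.

Sections~\ref{sec:rca} and~\ref{sec:aoc} recall the definitions of RCA and
RCA-AOC. Section~\ref{sec:conv} is devoted to convergence; the complete proof
of the theorem and of its corollary is in Sect.~\ref{sec:conditions}.
Section~\ref{sec:related} compares this proof with earlier work, and
Sect.~\ref{sec:conclusion} concludes.

\section{Background on Relational Concept Analysis}
\label{sec:rca}

\subsection{FCA basics}

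\begin{definition}[Formal context and concepts]
A \emph{context} $\K=(G,M,I)$ consists of a finite set $G$ of objects, a finite
set $M$ of attributes and a relation $I\subseteq G\times M$; the object $o$
\emph{owns} $m$ when $(o,m)\in I$. For $X\subseteq G$, let $X'$ be the set of
attributes owned by every object of $X$. For $Y\subseteq M$, let $Y'$ be the
set of objects that own every attribute of $Y$. A \emph{concept} is a pair
$(X,Y)$ with $X'=Y$ and $Y'=X$. It is determined by its \emph{extent} $X$, and
concepts are ordered by inclusion of extents.
\end{definition}

We call $\{m\}'$ the \emph{column} of the attribute $m$, and $\{o\}''$ the
\emph{closure} of the object $o$. The closure of $o$ consists of the objects
that own all the attributes of $o$. In particular, it contains $o$.

\subsection{Relational scaling}

\begin{definition}[Relational context family]
A \emph{relational context family} (RCF) $(\mathbf K,\mathbf R)$ consists of
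finitely many contexts $\K_i=(G_i,M_i,I_i)$ and finitely many relations
$r\subseteq G_{s_r}\times G_{t_r}$, where $s_r$ and $t_r$ are the indices of
the source and target contexts. We write $R_i=\{r\in\mathbf R\mid s_r=i\}$, and
$r(o)$ for the set of objects to which $r$ links $o$.
\end{definition}

Each relation $r$ is given a scaling operator
$\rho(r)\in\{\exists,\forall,\exists\forall\}$, which does not change during
the process.

\begin{definition}[Relational attribute]
A concept $C$ with extent $X\subseteq G_{t_r}$ yields a \emph{relational
attribute} $\rho(r)\,r(C)$ on $G_{s_r}$, whose column is
\[
f_r(X)=
\begin{cases}
\{o\in G_{s_r}\mid r(o)\cap X\neq\emptyset\} & \text{if }\rho(r)=\exists,\\
\{o\in G_{s_r}\mid r(o)\subseteq X\} & \text{if }\rho(r)=\forall,\\
\{o\in G_{s_r}\mid \emptyset\neq r(o)\subseteq X\}
  & \text{if }\rho(r)=\exists\forall.
\end{cases}
\]
\end{definition}

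The three formulas play no part in the proofs, which hold for arbitrary maps
$f_r$ from subsets of $G_{t_r}$ to subsets of $G_{s_r}$.

\section{Relational Concept Analysis on AOC-posets}
\label{sec:aoc}

\begin{definition}[AOC-poset]
The \emph{AOC-poset} of $\K=(G,M,I)$ is the ordered set formed by the
attribute-concepts $(\{m\}',\{m\}'')$, $m\in M$, and the object-concepts
$(\{o\}'',\{o\}')$, $o\in G$. These concepts are said to \emph{introduce} $m$
and $o$.
\end{definition}

The extents of the AOC-poset are therefore the columns and the closures:
\begin{equation}\label{eq:ext}
\Ext(\K)=\bigl\{\{m\}'\mid m\in M\bigr\}\cup\bigl\{\{o\}''\mid o\in G\bigr\}.
\end{equation}

\begin{definition}[RCA-AOC process]\label{def:process}
Set $\K_i^0=\K_i$. For $p\geq0$, let $E_i^p=\Ext(\K_i^p)$. The context
$\K_i^{p+1}$ is obtained by adding to the \emph{initial} context $\K_i$ one
relational attribute, with column $f_r(X)$, for each $r\in R_i$ and each
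$X\in E_{t_r}^p$. This attribute is named by the pair $(r,X)$.
\end{definition}

Since each step restarts from $\K_i$, a relational attribute is lost when the
extent it refers to is lost. We illustrate this with the existential
counterexample of \citet[Sect.~4.2.1]{DBGHL26}. It has four contexts with two
objects each. The context $\K_1$ has no attribute, and in the other three the
columns are the two singletons. There are four relations, all bijective and
scaled with $\exists$:
\[
G_1\to G_2,\qquad G_4\to G_1,\qquad G_3\to G_4,\qquad G_4\to G_3 .
\]
Each $f_r$ sends singletons to singletons, and $G_{t_r}$ to $G_{s_r}$.
Table~\ref{tab:ex} shows the run. The set $G_1$ is an extent at step~$0$ only
as the closure of its objects, and it vanishes once they are told apart. Its
image then passes back and forth between $\K_4$ and $\K_3$. The oscillation
thus starts with a closure that changes.

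\begin{table}[htb]
\centering
\caption{A diverging run: step $3$ repeats step $1$. Here $D_i$ is the set of
the two singletons of $G_i$.}
\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & $E_1^p$ & $E_2^p$ & $E_3^p$ & $E_4^p$\\
\hline
$0$ & $\{G_1\}$ & $D_2$ & $D_3$ & $D_4$\\
$1$ & $D_1$ & $D_2$ & $D_3$ & $D_4\cup\{G_4\}$\\
$2$ & $D_1$ & $D_2$ & $D_3\cup\{G_3\}$ & $D_4$\\
$3$ & $D_1$ & $D_2$ & $D_3$ & $D_4\cup\{G_4\}$\\
\hline
\end{tabular}
\end{table}

\section{Proving RCA-AOC convergence}
\label{sec:conv}

\subsection{Preliminaries}

The following notions are those of \citet{DBGHL26}, who compare two posets
through their sets of extents. In their notation, $E_i^p\subseteq E_i^{p+1}$
reads $\mathcal A_i^p\subseteq\mathcal A_i^{p+1}$.

\begin{definition}[Growth, fixpoint and convergence]
The context $\K_i$ \emph{poset-grows monotonically from step $n$} if
$E_i^p\subseteq E_i^{p+1}$ for all $p\geq n$. It \emph{admits a concept-poset
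fixpoint} if the sequence $(E_i^p)_p$ is eventually constant. RCA-AOC
\emph{converges} if every context admits such a fixpoint.
\end{definition}

\begin{definition}[Dependency graph]
The \emph{dependency graph} has the contexts as vertices, and an edge from
$\K_{s_r}$ to $\K_{t_r}$ for each $r\in\mathbf R$. The \emph{successors} of
$\K_i$ are the $\K_{t_r}$ with $r\in R_i$, and $\K_i$ is a \emph{sink} if
$R_i=\emptyset$. A loop counts as a circuit.
\end{definition}

\begin{definition}[Identified objects]
An initial context $\K_i$ is a \emph{context of identified objects} if
$\{o\}''=\{o\}$ in $\K_i$ for every $o\in G_i$.
\end{definition}

\subsection{Convergence conditions}
\label{sec:conditions}

We first establish the recurrence.

\begin{lemma}\label{lem:rec}
If $\K_i$ is a sink or a context of identified objects, then for all $p\geq0$,
\begin{equation}\label{eq:rec}
E_i^{p+1}=E_i^0\cup\bigl\{f_r(X)\mid r\in R_i,\ X\in E_{t_r}^p\bigr\}.
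\end{equation}
\end{lemma}

\begin{proof}
For a sink, $\K_i^{p+1}=\K_i$ and both sides equal $E_i^0$. Otherwise, for any
two distinct objects $o$ and $g$, some attribute of $\K_i$ is owned by $o$ and
not by $g$. This attribute is still present in $\K_i^{p+1}$, so the closure of
$o$ is $\{o\}$ in both contexts. The columns of $\K_i^{p+1}$ are those of
$\K_i$ together with the sets $f_r(X)$ listed in~\eqref{eq:rec}. Now
apply~\eqref{eq:ext} to both contexts.
\end{proof}

The right-hand side of~\eqref{eq:rec} can only grow when the sets $E_{t_r}^p$
grow. This gives the main theorem.

\begin{theorem}[{\citealp[Theorem~5]{DBGHL26}}]\label{thm:main}
Let $\K_i$ be a context of identified objects in an RCF. If all its successors
poset-grow monotonically from step $n$, then $E_i^q\subseteq E_i^{q+1}$ for all
$q\geq n+1$, and $\K_i$ admits a concept-poset fixpoint.
\end{theorem}

\begin{proof}
Let $q\geq n+1$. By hypothesis, $E_{t_r}^{q-1}\subseteq E_{t_r}^q$ for every
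$r\in R_i$. Comparing~\eqref{eq:rec} for $p=q-1$ and for $p=q$ gives
$E_i^q\subseteq E_i^{q+1}$. An increasing sequence of subsets of the finite set
$2^{G_i}$ is eventually constant.
\end{proof}

On a circuit, the growth of the successors is supplied by induction.

\begin{corollary}[{\citealp[Corollary~6]{DBGHL26}}]\label{cor:circuit}
Let $\mathbf S\subseteq\mathbf K$ contain the successors of each of its
members, and assume that each member is a sink or a context of identified
objects. Then each member of $\mathbf S$ poset-grows monotonically from
step~$0$ and admits a concept-poset fixpoint.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:rec} holds for all $\K_i\in\mathbf S$ and involves only
members of $\mathbf S$. It gives $E_i^0\subseteq E_i^1$. If
$E_j^{q-1}\subseteq E_j^q$ for all $\K_j\in\mathbf S$, the comparison above
gives $E_i^q\subseteq E_i^{q+1}$ for all $\K_i\in\mathbf S$. The sequences are
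therefore increasing, and eventually constant by finiteness.
\end{proof}

The bound $q\geq n+1$ in Theorem~\ref{thm:main} cannot be lowered. In the
example of Sect.~\ref{sec:aoc}, delete the relation $G_4\to G_3$. The only
successor of $\K_4$ is then $\K_1$, which poset-grows monotonically from step
$n=1$, and yet $G_4\in E_4^1\setminus E_4^2$.

\subsection{Ensuring convergence on any dataset}

To \emph{add identifiers} to a context is to give each object a new attribute
that it alone owns. The result is a context of identified objects. The repair
procedure of \citet[Sect.~5.3]{DBGHL26} adds identifiers so as to meet the
hypothesis of the next statement. We complete the argument as they do.

\begin{corollary}\label{cor:repair}
If every context that lies on a circuit of the dependency graph, or is
reachable from one, is a sink or a context of identified objects, then RCA-AOC
converges.
\end{corollary}

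\begin{proof}
These contexts form a set $\mathbf S$, possibly empty, to which
Corollary~\ref{cor:circuit} applies. The other contexts lie on no circuit, so
they can be listed in such a way that each successor of a listed context is in
$\mathbf S$ or occurs earlier in the list. By Definition~\ref{def:process},
$\K_i^{p+1}$ no longer depends on $p$ once the sets $E_{t_r}^p$, $r\in R_i$,
are constant. By induction along the list, every context admits a concept-poset
fixpoint.
\end{proof}

In the example, it is enough to add identifiers to $\K_1$. Then $E_i^p=D_i$ for
all $i$ and $p$.

\subsection{The fixpoint and RCA-AOC-conv}

Because~\eqref{eq:rec} is an equality, it also tells us what the process
computes. It further relates RCA-AOC to the variant RCA-AOC-conv of
\citet[Sect.~5.4]{DBGHL26}, in which the attributes $(r,X)$ of step $p+1$ are
added, without duplication, to the context of step $p$ instead of the initial
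one. That variant always converges, since there are finitely many pairs $(r,X)$
and none is ever removed.

\begin{corollary}\label{cor:limit}
Let $\mathbf S$ be as in Corollary~\ref{cor:circuit}.
\begin{enumerate}
\item The final sets of extents form the least family
$(F_i)_{\K_i\in\mathbf S}$, for componentwise inclusion, such that
$E_i^0\subseteq F_i\subseteq 2^{G_i}$, and $f_r(X)\in F_i$ whenever $r\in R_i$
and $X\in F_{t_r}$.
\item On $\mathbf S$, RCA-AOC and RCA-AOC-conv build the same contexts at every
step.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $p$, equation~\eqref{eq:rec} shows that the final sets form such a
family. For any such family, it gives $E_i^p\subseteq F_i$ by induction on $p$.
This proves the first claim. The two processes agree at step~$0$. If they agree
on $\mathbf S$ up to step $p$, then the relational attributes of
$\K_i\in\mathbf S$ at step $p+1$ of RCA-AOC-conv are the pairs $(r,X)$ with
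$r\in R_i$ and $X\in E_{t_r}^0\cup\dots\cup E_{t_r}^p$. This union is
$E_{t_r}^p$ by Corollary~\ref{cor:circuit}, so they agree at step $p+1$.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{AOC-posets in FCA}
Object-concepts and attribute-concepts are textbook notions \citep{GW99}, and
equation~\eqref{eq:ext} merely restates their definition. The use of the poset
they form goes back to \citet{GM93}. An efficient algorithm for building it is
given by \citet{BHNS12}.

\paragraph{Convergence of RCA}
Proving termination by growth inside a finite set is the usual argument for
lattice-based RCA \citep{RH13a}. In that setting, \citet{RH13b} characterize
the final extents in terms of the input data. \citet{Euz23,Euz25} names
concepts by their extents, treats a step as a function, and shows that RCA
returns its least fixpoint. We take the same point of view, and the first part
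of Corollary~\ref{cor:limit} is an analogue of his result for AOC-posets with
identified objects. Its proof is the classical iteration of a monotone map from
below.

\paragraph{Convergence of RCA-AOC}
The notion of identified objects, Theorem~\ref{thm:main},
Corollary~\ref{cor:circuit} and the repair procedure are due to
\citet{DBGHL26}, whose proof is the only earlier one we know of. It goes
through their Lemma~4, which says that a context of identified objects loses no
concept of its AOC-poset when one attribute is added. Their Appendix~A proves
this by distinguishing five positions of an extent relative to the new column.
Two positions are each split into three, according to the objects and
attributes that the concept introduces. Two of the nine resulting cases remove
a concept, and these are then excluded for identified objects. The lemma is
finally applied to each attribute gained between two steps.

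Two elementary facts used in Lemma~\ref{lem:rec} also appear in that appendix,
as preparation for the case analysis: identified objects remain identified, and
a new column is an extent. What we add is the observation that,
by~\eqref{eq:ext}, closures and columns already account for the whole poset.
The nine cases, the bookkeeping of introduced elements and the insertion of
attributes one by one can then all be dropped. Their Lemma~4 is not needed
here, but the proof of Lemma~\ref{lem:rec} gives it in an exact form: adding a
column $Z$ to a context $\K$ of identified objects turns $\Ext(\K)$ into
$\Ext(\K)\cup\{Z\}$. Their analysis also describes insertions into arbitrary
contexts, which convergence does not require and which we do not treat.

\section{Conclusion}
\label{sec:conclusion}

This paper gave a short proof of the convergence theorem for RCA-AOC with
identified objects. Identification fixes the closures of the objects, so that a
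step of the process reduces to the monotone recurrence~\eqref{eq:rec}. Growth,
convergence and the description of the limit all follow from it.

Lemma~\ref{lem:rec} uses identification only to know that the closures do not
change. A natural continuation is to look for repairs that fix the closures
without making them singletons, since these could add fewer concepts than
identifiers do.

\end{document}
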